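# Random Features for Asymmetric Kernels without a Complex Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features (RFFs) approximate a shift-invariant kernel at any given pair of points, to accuracy $\epsilon$ with probability $1-\delta$, using a number of features that does not depend on the diameter of the data. The versions for positive definite, indefinite and asymmetric kernels all sample from a spectral measure of finite total mass. In this paper, we show that such a measure is not necessary for this pairwise guarantee. We construct a smooth, bounded, skew-symmetric kernel on the real line that no Fourier transform of a finite complex measure approximates uniformly better than zero does, and we give $\mathcal O(\epsilon^{-1}\delta^{-4})$ random features for it on the whole line. The features are unbounded and use exact real arithmetic. For small $\epsilon$ and $\delta$, no fixed number of sinusoidal features works at all diameters, whatever their frequencies and weights. We also determine what the measure is needed for. A bounded continuous shift-invariant kernel is a uniform limit of finite-mass kernels if and only if, for every $\epsilon$, $\mathcal O(\log(1/\delta))$ features suffice at all diameters. Otherwise $\Omega(1/\delta)$ features are needed for some $\epsilon$. Finally, among bounded continuous kernels, those with diameter-free features lie strictly between these uniform limits and the weakly almost periodic functions.

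## 1 Introduction

Random features make kernel methods scalable by replacing a kernel value with an inner product of two short random vectors. For a positive definite (PD) shift-invariant kernel, Rahimi and Recht [1] obtain these vectors by sampling frequencies from the measure in Bochner's theorem. Signed measures extend the method to indefinite kernels [2, 3]. He, He, Liu and Huang [4] extend it to asymmetric kernels, such as those of directed graphs, by sampling from a complex measure $\mu$. In each case, $\mathcal O(\|\mu\|^2\epsilon^{-2}\log(1/\delta))$ features estimate any given kernel value to accuracy $\epsilon$ with probability $1-\delta$, however large the domain is.

Complex measures are the most general finite measures, so this line of work has reached its natural end. It is then natural to ask whether it covers every shift-invariant kernel that has random features. For bounded feature maps, the classical answer is yes: a continuous shift-invariant kernel is an inner product of two bounded Hilbert-space maps exactly when it is the Fourier transform of a finite complex measure [5]. The $(\epsilon,\delta)$ guarantee, however, does not require bounded features.

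The closest earlier results do not decide this case. Alon's rank bound [6] gives lower bounds for arbitrary features that are logarithmic in $1/\delta$ [7], but they do not involve the mass. Alman and Williams [8] show that the Walsh–Hadamard matrix has probabilistic rank far below its spectral mass, but that rank still grows with the matrix. Göös, Harms, Imbach and Sokolov [9] represent hypercube adjacency in constant dimension, but only through the sign of an inner product.

In this paper, we show that the complex-measure framework is not exhaustive. All results concern the pairwise guarantee, and kernels on $\mathbb R^d$ are bounded and continuous.

1. There is a smooth skew-symmetric kernel on $\mathbb R$ that is not a uniform limit of finite-mass kernels and has $\mathcal O(\epsilon^{-1}\delta^{-4})$ unbounded random features (Theorem 8). When $\epsilon+6\delta<1$, the number of sinusoidal features it needs tends to infinity with the diameter (Corollary 11). Thus Fourier features are not universal for shift-invariant kernels.
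2. Being such a uniform limit is equivalent to needing only $\mathcal O(\log(1/\delta))$ features at every accuracy. Every other kernel needs $\Omega(1/\delta)$ features at some accuracy (Corollary 10).
3. Weak almost periodicity is necessary for diameter-free features at all accuracies, and it is not sufficient (Theorem 12).

The construction starts from the Klee–Minty orientation of the hypercube [10], whose matrix is a skew-symmetric form of Huang's signed hypercube [11] and has large mass. The main observation is that, on the edges, this matrix is an arbitrarily accurate product of three differences. Off the edges the product can be huge, so we multiply it by a random low-rank gate that is exactly zero there with high probability.

Section 2 gives definitions and the results we cite. Section 3 constructs the kernel and its features. Section 4 discusses examples and lower bounds on the cost. Section 5 compares the three classes of kernels, and Section 6 concludes.

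## 2 Preliminaries

We write $k(x,y)=k(x-y)$, where $k:\mathbb R^d\to[-1,1]$ is continuous. Let $\mathsf i=\sqrt{-1}$ and $\epsilon,\delta\in(0,1)$. We call $Q_l=[-l,l]^d$ a box.

**Definition 1 (Random feature schemes).** An *$(\epsilon,\delta)$-scheme with $M$ features* for $k$ on a set $\mathcal X$ is a pair of random maps $\phi,\psi:\mathcal X\to\mathbb R^M$, jointly measurable in the randomness and the point, such that $s(x,y)=\phi(x)^\top\psi(y)$ satisfies
$$\Pr\big(|s(x,y)-k(x,y)|>\epsilon\big)\le\delta\qquad\text{for all }x,y\in\mathcal X .$$
The scheme is *sinusoidal* if $\phi_j(x)=\cos(\omega_j^\top x+\beta_j)$ for all $j$. The joint law of the $\omega_j$, the $\beta_j$ and $\psi$ is arbitrary. Let $M_k(\epsilon,\delta)\in\{1,2,\dots,\infty\}$ be the least $M$ such that every box has such a scheme, sinusoidal or not. The scheme may depend on the box.

A function of two variables has *rank at most $M$* if it has the form $\phi(x)^\top\psi(y)$ with values of $\phi,\psi$ in $\mathbb R^M$. Rank bounds add under sums and multiply under pointwise products.

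**Definition 2 (Approximate total mass).** For a finite complex measure $\mu$, let $\hat\mu(\Delta)=\int e^{\mathsf i\omega^\top\Delta}\mu(\mathrm d\omega)$, and let $\|\mu\|$ be its total variation. With $\inf\emptyset=\infty$, set
$$\|k\|_{(\alpha)}=\inf\{\|\mu\|:\|k-\hat\mu\|_\infty\le\alpha\},\qquad \operatorname{dist}(k)=\inf_\mu\|k-\hat\mu\|_\infty .$$

The total mass used in [4] is within a factor $\sqrt2$ of $\|\mu\|$.

**Theorem 1 (Sampling from a complex measure, cf. [1, 4]).** If $\mu\ne0$ and $\|k-\hat\mu\|_\infty\le\epsilon/2$, then $k$ has a sinusoidal $(\epsilon,\delta)$-scheme on $\mathbb R^d$ with $2\lceil 8\|\mu\|^2\epsilon^{-2}\log(2/\delta)\rceil$ features and $|s|\le\|\mu\|$.

To see this, write $\mathrm d\mu=e^{\mathsf i\vartheta}\mathrm d|\mu|$, average $\|\mu\|\cos(\omega^\top(x-y)+\vartheta(\omega))$ over independent $\omega\sim|\mu|/\|\mu\|$, and apply Hoeffding's inequality.

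The next three results are used only for the lower bounds.

**Theorem 2 (Turán–Nazarov inequality [12]).** There is an absolute constant $C\ge1$ with the following property. If $f(t)=\sum_{j=1}^n c_je^{\mathsf i\lambda_jt}$ with real $\lambda_j$, and $E$ is a subset of positive measure of a bounded interval $I$, then $\sup_I|f|\le(C|I|/|E|)^{n-1}\sup_E|f|$.

**Theorem 3 (Spreadable arrays [13, Chapter 7]).** Let $(X_{ij})_{1\le i<j}$ be a finite-valued random array whose law is unchanged by passing to any increasing subsequence of indices. Then it has the law of $(f(\xi_0,\xi_i,\xi_j,\xi_{ij}))_{i<j}$, for a measurable $f$ and independent uniform variables $\xi_0,\xi_i,\xi_{ij}$.

**Theorem 4 (Warren's bound [14, 15]).** If $n\le m$, then $m$ real polynomials of degree at most two in $n$ variables take at most $(16em/n)^n$ sign patterns in $\{-,0,+\}^m$.

## 3 Methods

In this section, we first study a directed graph on the hypercube. We then embed all these graphs in one kernel on the line and construct its features.

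For $u,v\in\{0,1\}^d$, write $u\sim v$ if they differ in exactly one coordinate. If that coordinate is $i$, set
$$T_d(u,v)=(-1)^{u_1+\dots+u_i},$$
and set $T_d(u,v)=0$ for non-adjacent pairs. This skew-symmetric matrix describes the Klee–Minty orientation. Its spectrum is computed as in [11].

**Proposition 5 (Total mass of the oriented cube).** Let $z_u$, $u\in\{0,1\}^d$, be points of a Euclidean space. If $|\hat\mu(z_u-z_v)-T_d(u,v)|\le\alpha$ for all $u\sim v$, then $\|\mu\|\ge(1-\alpha)\sqrt d$.

*Proof.* Write $T_d=\sum_i\Gamma_i$, where $\Gamma_i$ contains the edges in direction $i$. Then $\Gamma_i^2=-I$. For $i<j$, flipping $u_i$ changes the sign in direction $j$, whereas flipping $u_j$ preserves the sign in direction $i$. Hence $\Gamma_i\Gamma_j=-\Gamma_j\Gamma_i$, and $T_d^\top T_d=-T_d^2=dI$. Therefore
$$(1-\alpha)d2^d\le\Big|\sum_{u,v}T_d(u,v)\hat\mu(z_u-z_v)\Big|
\le\int\Big|\sum_{u,v}T_d(u,v)e^{\mathsf i\omega^\top z_u}e^{-\mathsf i\omega^\top z_v}\Big|\,\mathrm d|\mu|\le\sqrt d\,2^d\|\mu\|.\qquad\blacksquare$$

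In spite of this, a matrix of rank at most eight approximates $T_d$ on all edges. For $0<\gamma\le1/2$, define
$$p(u)=\frac12\sum_{j=1}^d\gamma^{j}(-1)^{u_1+\dots+u_j},\qquad q(u)=\sum_{j=1}^d\gamma^{-j}u_j,\qquad w(u)=\sum_{j=1}^du_j .$$

**Proposition 6 (Representation by three differences).** If $u\sim v$, then
$$\Big|\prod_{f\in\{p,q,w\}}\big(f(u)-f(v)\big)-T_d(u,v)\Big|\le2\gamma .$$

*Proof.* Let $u,v$ differ in coordinate $i$. The differences of $q$ and $w$ have product $\gamma^{-i}(u_i-v_i)^2=\gamma^{-i}$. Also $p(u)-p(v)=\sum_{j\ge i}\gamma^j(-1)^{u_1+\dots+u_j}$. The term $j=i$ contributes $T_d(u,v)$, and the others contribute at most $\gamma/(1-\gamma)\le 2\gamma$ in absolute value. $\blacksquare$

Off the edges this product is not bounded uniformly in $d$, so the test for adjacency should return an exact zero. We use a variant of the usual Hamming-distance sketch [16].

Let $I_1,\dots,I_t$ be disjoint countable sets. An *input* is a pair $(Z,\tau)$, where $Z$ is a finite subset of $\bigcup_j I_j$ and $\tau$ is a tag from a countable set. Two inputs $(Z,\tau)$ and $(Z',\tau')$ are *matched* if $\tau=\tau'$ and $|(Z\triangle Z')\cap I_j|=1$ for every $j$.

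**Proposition 7 (Random gate).** For every power of two $N\ge2$, there is a random $\{0,1\}$-valued function $G$ of two inputs, of rank at most $N^{t+1}$, such that $G=1$ on all matched pairs and $\Pr(G=1)\le4/N$ on each unmatched pair.

*Proof.* Let $\mathbb V$ be a vector space over $\mathbb F_2$ with $N^{t+1}$ elements. Choose independently and uniformly:

- a bucket $h(z)\in\{1,\dots,N\}$ for each $z\in\bigcup_jI_j$;
- a vector $r_{j,b}\in\mathbb V$ for each $j\le t$ and $b\le N$;
- a vector $r_\tau\in\mathbb V$ for each tag $\tau$.

Set
$$F(Z,\tau)=r_\tau+\sum_{j=1}^t\sum_{z\in Z\cap I_j}r_{j,h(z)},\qquad \mathcal S=\{r_{1,b_1}+\dots+r_{t,b_t}:b_1,\dots,b_t\le N\}.$$
Let $G=1$ exactly when $F(Z,\tau)+F(Z',\tau')\in\mathcal S$. The function $G$ depends on its first input only through $F$, which gives the rank bound. Matched pairs are always accepted.

Fix an unmatched pair and condition on $h$. For each tuple $(b_j)$, the vector $F(Z,\tau)+F(Z',\tau')+\sum_jr_{j,b_j}$ is uniform unless every $r$ occurs in it an even number of times. The uniform cases contribute at most $N^t/N^{t+1}=1/N$ to the acceptance probability.

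Complete cancellation requires $\tau=\tau'$. It also requires that, for every $j$, exactly one bucket receives an odd number of elements of $Z_j=(Z\triangle Z')\cap I_j$. If $\tau=\tau'$, then $|Z_j|\ne1$ for some $j$. An empty $Z_j$ gives no odd bucket. If $|Z_j|\ge2$, reveal its buckets one at a time. Before the last step, the set of odd buckets is empty with probability at most $1/N$. If it is nonempty, it becomes a singleton only when it has two elements and the last step hits one of them, which has probability at most $2/N$. The total is at most $4/N$. $\blacksquare$

We now define the kernel. Let $V=\{2,3,\dots\}$. For $d\ge1$, identify $V_d=\{2^d,\dots,2^{d+1}-1\}$ with $\{0,1\}^d$ through the last $d$ binary digits. Thus $V$ is a disjoint union of cubes, and $\sim$, $p$, $q$, $w$ and $T$ are defined on it cube by cube. Put $a_v=2^{v^2}$ for the integer $v\in V$. The differences $a_u-a_v$ with $u\neq v$ are distinct, so we can define an odd function $\kappa$ on $\mathbb Z$ by
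$$\kappa(a_u-a_v)=T(u,v)\quad\text{for }u\sim v,\qquad \kappa=0\quad\text{elsewhere}.$$
Fix an even smooth function $b:\mathbb R\to[0,1]$ with $b(0)=1$ that vanishes outside $(-\frac12,\frac12)$. Let
$$k_\star(\Delta)=\sum_{n\in\mathbb Z}\kappa(n)\,b(\Delta-n).\tag{1}$$
This kernel is odd and smooth, all its derivatives are bounded, and $\|k_\star\|_\infty=1$.

**Theorem 8 (Random features without a complex measure).**

(a) Every finite complex measure $\mu$ on $\mathbb R$ satisfies $\|k_\star-\hat\mu\|_\infty\ge1$.

(b) For all $\epsilon,\delta\in(0,1)$, the kernel $k_\star$ has an $(\epsilon,\delta)$-scheme on all of $\mathbb R$ with $\mathcal O(\epsilon^{-1}\delta^{-4})$ features.

*Proof.* If $\|k_\star-\hat\mu\|_\infty=\alpha<1$, then Proposition 5 with $z_u=a_u$ gives $\|\mu\|\ge(1-\alpha)\sqrt d$ for every $d$. This is impossible, which proves (a).

For (b), let $N$ be the power of two in $[18/\delta,36/\delta)$, and let $\gamma=\epsilon/4$. Write $\kappa=\kappa_0+\kappa_1$, where $\kappa_0$ comes from the cubes whose vertices are below $N$, and $\kappa_1$ from the remaining cubes. Steps 1–4 estimate $\kappa(n-n')$ for integers $n,n'$.

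*Step 1: the small cubes.* The support of $\kappa_0$ has at most $N^2$ points. For a uniformly random function $g:\mathbb Z\to\{1,\dots,N^3\}$, set
$$s_0(n,n')=\sum_j\kappa_0(j)\,\mathbf 1\{g(n)=g(n'+j)\}.$$
This has rank at most $N^3$. It equals $\kappa_0(n-n')$ except with probability at most $1/N$.

*Step 2: random digits.* For $z\ge N$, let $\theta_z$ be independent and uniform on $[0,1)$. Define
$$D(n)=\{z\ge N:\lfloor n/a_z+\theta_z\rfloor\text{ is odd}\}.$$
The floor is nonzero with probability at most $|n|/a_z$. By the Borel–Cantelli lemma, all the sets $D(n)$ are almost surely finite. We claim that
$$n-n'=a_u-a_v,\quad u\ne v,\quad u,v\ge N\quad\Longrightarrow\quad\Pr\big(D(n)\triangle D(n')\ne\{u,v\}\big)\le1/N.\tag{2}$$
Write $(n-n')/a_z=J_z+e_z$, where
$$J_z=\mathbf 1\{u\ge z\}\,a_u/a_z-\mathbf 1\{v\ge z\}\,a_v/a_z .$$
The integer $J_z$ is odd exactly when $z\in\{u,v\}$. The floors for $n$ and $n'$ differ by $J_z$ except with probability at most $|e_z|$. Since $\sum_{z>u}a_u/a_z\le4^{-u}$, we have $\sum_z|e_z|\le2\cdot4^{-N}\le1/N$. This proves (2).

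*Step 3: certifying an edge.* Let $I_1,I_2\subset V$ be the vertices of even and odd weight $w$, and write $c(v)=j$ for $v\in I_j$. For $f:V\to\mathbb R$ and $\sigma\in\{\pm1\}^2$, define
$$f_\sigma(n)=\sum_{v\in D(n)}\sigma_{c(v)}f(v).$$
Suppose that $D(n)\triangle D(n')=\{u,v\}$ with $c(u)\ne c(v)$. Then
$$f_\sigma(n)-f_\sigma(n')=\pm f(u)\pm f(v).\tag{3}$$
The signs in (3) do not depend on $f$, and each of the four sign patterns occurs for exactly one $\sigma$.

Let $I_3$ be the set of pairs $(d,j)$ with $0\le j\le d$. For $v\in V_d$, put $B(v)=\{(d,0)\}\cup\{(d,j):v_j=1\}$. Then $u\sim v$ if and only if $|B(u)\triangle B(v)|=1$. Associate with $n$ the four inputs $(Z(n),\tau_\sigma(n))$, where
$$Z(n)=D(n)\ \cup\ \mathop{\triangle}_{v\in D(n)}B(v),\qquad \tau_\sigma(n)=\big(1_\sigma(n),\ n-a_\sigma(n)\big)\in\mathbb Z^2 .$$
Here $1_\sigma$ and $a_\sigma$ come from the functions $v\mapsto1$ and $v\mapsto a_v$.

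Suppose the inputs of $n$ and $n'$ are matched for some $\sigma$. The conditions on $I_1,I_2,I_3$ say that $D(n)\triangle D(n')=\{u,v\}$ with $u\sim v$. Equality of the first tag entries says that the signs in (3) are opposite. We can therefore name the two vertices so that
$$f_\sigma(n)-f_\sigma(n')=f(u)-f(v)\qquad\text{for every }f.\tag{4}$$
Equality of the second tag entries then says that $n-n'=a_u-a_v$.

Conversely, suppose that $n-n'=a_u-a_v$ with $u\sim v$, and that $D(n)\triangle D(n')=\{u,v\}$. Then the inputs are matched for exactly one $\sigma$, namely the one that satisfies (4).

*Step 4: the large cubes.* Take an independent gate $G$ from Proposition 7 with $t=3$, and set
$$s_1(n,n')=\sum_{\sigma}G\big((Z(n),\tau_\sigma(n)),(Z(n'),\tau_\sigma(n'))\big)\prod_{f\in\{p,q,w\}}\big(f_\sigma(n)-f_\sigma(n')\big).\tag{5}$$
Its rank is at most $4\cdot8\cdot N^4$. Fix $n,n'$. Except with probability at most $16/N$, the gate accepts no unmatched pair among the four in (5). On that event there are two cases.

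- If $\kappa_1(n-n')=0$, then no pair is matched, by Step 3, and $s_1(n,n')=0$.
- If $\kappa_1(n-n')\ne0$, then outside the failure event in (2), exactly one pair is matched. By (4) and Proposition 6, $|s_1(n,n')-\kappa_1(n-n')|\le2\gamma$.

Thus $s_{\mathbb Z}=s_0+s_1$ has rank at most $33N^4$. It is within $\epsilon/2$ of $\kappa(n-n')$ except with probability at most $18/N\le\delta$.

*Step 5: real arguments.* Let $L=\lceil2\|b'\|_\infty/\epsilon\rceil$. Write $x=n+\xi$ and $y=n'+\xi'$ with $\xi,\xi'\in[0,1)$, and put $\bar\xi=\lfloor L\xi\rfloor/L$. By (1), $k_\star(x-y)$ is within $\epsilon/2$ of
$$k_\star(n+\bar\xi-y)=\sum_{j=-1}^1\kappa(n+j-n')\,b(\bar\xi-\xi'-j).$$
Define $s(x,y)=\sum_{j=-1}^1s_{\mathbb Z}(n+j,n')\,b(\bar\xi-\xi'-j)$. For fixed $x,y$, at most one of the three factors $b(\cdot)$ is nonzero. Hence $|s(x,y)-k_\star(x-y)|\le\epsilon$ with probability at least $1-\delta$. Since $\bar\xi$ takes $L$ values, the rank of $s$ is at most $99LN^4=\mathcal O(\epsilon^{-1}\delta^{-4})$. $\blacksquare$

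**Remark 1.** The proof of (b) also applies if $\kappa$ is built from a single cube $V_d$: restrict $D(n)$ to $V_d$. The resulting kernels are smooth and compactly supported, so they belong to the framework of [4]. Their masses are at least $\sqrt d$, while the number of features above does not depend on $d$.

## 4 Computational Aspects

Algorithm 1 writes the main estimator (5) as a pair of feature maps. In it, $\mathbf 1_A\in\mathbb R^{\mathbb V}$ is the indicator vector of $A\subset\mathbb V$.

> **Algorithm 1: Gated features for $\kappa_1$.**
>
> **Input:** accuracy $\epsilon$ and failure probability $\delta$.
>
> **Output:** maps $\phi,\psi:\mathbb Z\to\mathbb R^{32N^4}$ with $\phi(n)^\top\psi(n')=s_1(n,n')$.
>
> 1. Set $N$ and $\gamma$ as in the proof of Theorem 8. Sample the shifts $\theta_z$ and the gate data $F,\mathcal S$.
> 2. For a point $n$, form $D(n)$ and the four values $F_\sigma=F(Z(n),\tau_\sigma(n))$.
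> 3. Return
> $$\phi(n)=\bigoplus_\sigma\mathbf 1_{\{F_\sigma\}}\otimes\bigotimes_{f\in\{p,q,w\}}(f_\sigma(n),1),\qquad \psi(n)=\bigoplus_\sigma\mathbf 1_{F_\sigma+\mathcal S}\otimes\bigotimes_{f\in\{p,q,w\}}(1,-f_\sigma(n)).$$

On binary data, the random digits are unnecessary and a gate with $t=1$ suffices. We list three examples. In each, the number of features is independent of both $d$ and $\epsilon$.

- **Klee–Minty kernels.** On $\mathcal X=\{0,1\}^d$, let
$$k_d(\Delta)=\sum_{i=1}^d\Delta_i\prod_{j<i}(1-\Delta_j^2)\prod_{j>i}\Delta_j^2 .$$
The bijection given by $2x_j-1=(-1)^{u_1+\dots+u_j}$ turns $k_d(x-y)$ into $T_d(u,v)$. An $\alpha$-approximation on $\mathcal X$ therefore needs mass at least $(1-\alpha)\sqrt d$. Propositions 6 and 7, with $4/\delta\le N<8/\delta$, give a scheme with at most $512\delta^{-2}$ features.

- **Product kernels.** The product of $r$ copies of $k_d$ on $\{0,1\}^{rd}$ needs mass at least $(1-\alpha)d^{r/2}$, by the proof of Proposition 5 applied to $T_d^{\otimes r}$. Multiplying $r$ sufficiently accurate schemes gives at most $(512r^2\delta^{-2})^r$ features. So a dimension-free feature count is compatible with mass growing like any fixed power of the dimension.

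- **Conditional probabilities.** Give the edge that leaves $u$ in direction $i$ any weight in $[-1,1]$ that depends only on $i$ and $u_1,\dots,u_i$, and give non-edges weight zero. An example is the autoregressive probability $\mathrm P(u_i\mid u_1,\dots,u_{i-1})$. This kernel need not be shift-invariant. Write the weight as $g_i+(-1)^{u_i}h_i$, where $g_i,h_i$ depend on $u_1,\dots,u_{i-1}$. Let $p_g(u)=\frac12\sum_j\gamma^j(-1)^{u_j}g_j$, and define $p_h$ likewise. With $\nabla f=f(u)-f(v)$, the calculation in Proposition 6 shows that $\nabla p_h\nabla q\nabla w-\nabla p_g\nabla q$ is within $4\gamma$ of the weight. Hence $768\delta^{-2}$ features suffice.

These schemes have two costs. They are polynomial in $1/\delta$, and their rare errors are very large, since the features contain numbers of size $\gamma^{-d}$. The next theorem shows that both costs are unavoidable for $k_\star$.

**Theorem 9 (Lower bounds for arbitrary features).** Let $k:\mathbb R^d\to[-1,1]$ be continuous. Suppose that every box has an $(\epsilon,\delta)$-scheme with the same number $M$ of features.

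(a) For every $\eta\in(0,1)$,
$$M\ge\min\Big\{\frac{\eta}{16}\|k\|_{(\epsilon+\eta)}^2,\ \frac{\eta^2}{32\,\delta}\Big\}.$$

(b) If $\Pr(|s(x,y)|>H)\le\rho$ for all boxes and all pairs, with fixed $H<\infty$ and $\rho\in[0,1]$, then $\operatorname{dist}(k)\le\epsilon+2\delta+\sqrt{8M\rho}$.

(c) If the schemes are sinusoidal, then $\operatorname{dist}(k)\le\epsilon+6\delta$.

The proof, given in Appendix A, replaces an arbitrary scheme by a bounded Nyström-type approximation [17] and averages it over translations. Part (a) also shows that, when $\delta$ is small enough, the squared approximate mass is a lower bound for every feature map.

**Corollary 10 (What complex measures characterize).** For continuous $k:\mathbb R^d\to[-1,1]$, the following are equivalent.

1. $\operatorname{dist}(k)=0$.
2. For every $\epsilon$, $M_k(\epsilon,\delta)=\mathcal O(\log(1/\delta))$ as $\delta\to0$.
3. For every $\epsilon$, $\liminf_{\delta\to0}\delta M_k(\epsilon,\delta)=0$.
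4. For all $\epsilon,\delta$, a fixed number of sinusoidal features suffices on all boxes.
5. For all $\epsilon,\delta$, a fixed number of features suffices on all boxes, with $\sup_{l,x,y}\Pr(|s(x,y)|>H)\to0$ as $H\to\infty$.

*Proof.* By Theorem 1, statement 1 implies 2, 4 and 5. Clearly 2 implies 3. If $\operatorname{dist}(k)>0$, take $\epsilon=\eta=\operatorname{dist}(k)/3$. Then $\|k\|_{(\epsilon+\eta)}=\infty$, and Theorem 9(a) contradicts 3. Letting $\rho$, and then $\epsilon$ and $\delta$, tend to zero in Theorem 9(b) shows that 5 implies 1. Similarly, Theorem 9(c) shows that 4 implies 1. $\blacksquare$

**Corollary 11 (Fourier features are not universal).** If $\epsilon+6\delta<1$, the least number of features in a sinusoidal $(\epsilon,\delta)$-scheme for $k_\star$ on $[-l,l]$ tends to infinity with $l$. For general schemes and all $\epsilon,\delta\in(0,1)$,
$$\frac{(1-\epsilon)^2}{32\,\delta}\le M_{k_\star}(\epsilon,\delta)=\mathcal O(\epsilon^{-1}\delta^{-4}).$$

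*Proof.* We have $\operatorname{dist}(k_\star)=1$. The least number of sinusoidal features is nondecreasing in $l$, and it is unbounded by Theorem 9(c). The displayed bounds follow from Theorem 9(a) with $\eta\uparrow1-\epsilon$, and from Theorem 8(b). $\blacksquare$

## 5 Complex measures vs general features

Among continuous kernels $k:\mathbb R^d\to[-1,1]$, consider three classes.

- $\mathcal E$ consists of the kernels with $\operatorname{dist}(k)=0$.
- $\mathcal R$ consists of the kernels with $M_k(\epsilon,\delta)<\infty$ for all $\epsilon,\delta$.
- $\mathcal W$ consists of the kernels for which $\lim_i\lim_jk(x_i-y_j)=\lim_j\lim_ik(x_i-y_j)$ whenever both sides exist. By Grothendieck's criterion [18], these are the weakly almost periodic kernels.

Rudin [19] showed that $\mathcal E\neq\mathcal W$. Random features define a class that differs from both.

**Theorem 12 (The class of kernels with random features).** For every $d\ge1$,
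$$\mathcal E\subsetneq\mathcal R\subsetneq\mathcal W .$$
Moreover, if two iterated limits of $k(x_i-y_j)$ differ by more than $2\epsilon$, then $M_k(\epsilon,\delta)=\infty$ for every $\delta<1/2$.

The proof is in Appendix B. For example, the smoothed order kernel $\tanh(x-y)$ has iterated limits $-1$ and $1$. It has no diameter-free features for any $\epsilon<1$ and $\delta<1/2$, even if the features are unbounded.

## 6 Conclusion

We showed that a shift-invariant kernel can have diameter-free random features, in the pairwise sense, without being close to the Fourier transform of any complex measure. Among bounded continuous kernels, uniform approximation by such transforms characterizes the logarithmic dependence on the failure probability.

The separating kernel was built for this purpose, and its features need unbounded numerical precision, so we make no claim of practical efficiency. Two questions remain open. One is the best exponent of $1/\delta$ outside $\mathcal E$, which our results place between $1$ and $4$. The other is an intrinsic description of $\mathcal R$.

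## Appendix A Proof of Theorem 9

**Bounded features give a measure.** Suppose that every box $Q$ has jointly measurable random maps $\tilde\phi,\tilde\psi$ into a Euclidean space, with $\|\tilde\phi\|\le A_1$ and $\|\tilde\psi\|\le A_2$, such that
$$\big|\mathbb E\,\tilde\phi(x)^\top\tilde\psi(y)-k(x-y)\big|\le\alpha+e(y)\qquad(x,y\in Q).$$
Here $e\ge0$ has mean at most $\bar e$ over $Q$, and $A_1,A_2,\alpha,\bar e$ do not depend on $Q$. We claim that
$$\|k\|_{(\alpha+\bar e)}\le A_1A_2.\tag{6}$$
This is the classical averaging argument, cf. [5]. Extend the maps by zero outside $Q=Q_l$, and put
$$g_l(\Delta)=\frac1{|Q|}\,\mathbb E\int\tilde\phi(y+\Delta)^\top\tilde\psi(y)\,\mathrm dy .$$
By Plancherel's theorem and the Cauchy–Schwarz inequality, $g_l=\hat\mu_l$ with $\|\mu_l\|\le A_1A_2$. For each $\Delta$,
$$|g_l(\Delta)-k(\Delta)|\le\alpha+\bar e+|Q\setminus(Q-\Delta)|/|Q|,$$
and the last term tends to zero as $l\to\infty$.

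Let $\mu$ be a weak-$*$ limit of a subsequence of the $\mu_l$, so that $\|\mu\|\le A_1A_2$. For $f\in L^1$, the Riemann–Lebesgue lemma gives $\int fg_l\to\int f\hat\mu$ along this subsequence. By dominated convergence, $|\int f(\hat\mu-k)|\le(\alpha+\bar e)\|f\|_1$. Both $\hat\mu$ and $k$ are continuous, so $\|\hat\mu-k\|_\infty\le\alpha+\bar e$. This proves (6).

**Truncating a scheme.** We use a leave-one-out fact about leverage scores, as in [20]. Among any vectors $z_0,\dots,z_m\in\mathbb R^M$, all but at most $2M$ are linear combinations of the others with a coefficient vector of Euclidean norm at most one.

To verify it, let $P$ be the orthogonal projection of $\mathbb R^{m+1}$ onto $\{c:\sum_jc_jz_j=0\}$. Since $\operatorname{tr}(I-P)\le M$, we have $P_{ii}\ge1/2$ for all but at most $2M$ indices. For such an index, the $i$-th column $c$ of $P$ satisfies $c_i=P_{ii}$ and $\sum_{j\ne i}c_j^2=P_{ii}-P_{ii}^2\le c_i^2$. Solving $\sum_jc_jz_j=0$ for $z_i$ proves the fact.

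Now take a scheme on $Q$ with $\Pr(|s(x,y)|>H)\le\rho$ for all pairs. Draw $y_1,\dots,y_m$ uniformly from $Q$, independently of each other and of the scheme.

- Keep $x$ if $\max_j|s(x,y_j)|\le H$, and then put $\tilde\phi(x)=(s(x,y_j))_{j\le m}$.
- Keep $y$ if $\psi(y)=\sum_jc_j\psi(y_j)$ for some $c$ with $\|c\|\le1$, and then let $\tilde\psi(y)$ be the solution $c$ of least norm.

Set both maps to zero at points that are not kept. Then $\|\tilde\phi\|\le H\sqrt m$ and $\|\tilde\psi\|\le1$. The product $\tilde s=\tilde\phi(x)^\top\tilde\psi(y)$ equals $s(x,y)$ if both points are kept, and zero otherwise. Each $x$ is dropped with probability at most $m\rho$. Let $e(y)$ be the probability that $y$ is dropped. By exchangeability and the fact above, $e$ has mean at most $2M/(m+1)$ over $Q$.

**Part (a).** We may take $H=2$ and $\rho=\delta$. Since $|\tilde s|\le2\sqrt m$,
$$|\mathbb E\tilde s-k(x-y)|\le\epsilon+\delta(1+2\sqrt m)+m\delta+e(y)\le\epsilon+4m\delta+e(y).$$
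Suppose that $M\le\eta^2/(32\delta)$, and take $m=\lfloor4M/\eta\rfloor$. Then $4m\delta\le\eta/2$ and $2M/(m+1)\le\eta/2$. By (6), $\|k\|_{(\epsilon+\eta)}^2\le4m\le16M/\eta$.

**Part (b).** Fix $\eta>0$. Let $\pi(t)=\sum_jc_jt^j$ be a polynomial within $\eta$ of $\max(-1,\min(1,t))$ on $[-H\sqrt m,H\sqrt m]$. Then $\pi(\tilde s)$ is the inner product of $\bigoplus_jc_j\tilde\phi^{\otimes j}$ and $\bigoplus_j\tilde\psi^{\otimes j}$, whose norms are bounded independently of $Q$. Moreover,
$$|\mathbb E\,\pi(\tilde s)-k(x-y)|\le\eta+\epsilon+2\delta+m\rho+e(y).$$
Applying (6) and letting $\eta\to0$ gives
$$\operatorname{dist}(k)\le\epsilon+2\delta+m\rho+2M/(m+1).$$
Take $m=\lfloor\sqrt{2M/\rho}\rfloor$ if $\rho>0$, and let $m\to\infty$ if $\rho=0$.

**Part (c).** Since $\operatorname{dist}(k)\le1$, we may assume $\delta<1/6$. Given $Q$, take the sinusoidal scheme on $2Q$ and put $f(\Delta)=s(\Delta,0)$. This is a sum of at most $2M$ exponentials with real frequencies. By Markov's inequality, with probability at least $1-2\delta$ the set $E=\{\Delta\in2Q:|f(\Delta)|\le2\}$ has at least half the volume of $2Q$.

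On this event, fix an interior point $\Delta_0$ of $2Q$ and use polar coordinates about it, as in [21]. Let $R_\theta$ be the length of the ray inside $2Q$ in direction $\theta$, and let $E_\theta$ be its intersection with $E$. Then
$$\int R_\theta^{d-1}|E_\theta|\,\mathrm d\theta\ \ge\ |E|\ \ge\ \frac1{2d}\int R_\theta^d\,\mathrm d\theta .$$
So some ray has $|E_\theta|\ge R_\theta/(2d)$. Theorem 2 on this ray gives $|f(\Delta_0)|\le H:=2(2dC)^{2M}$. By continuity, this bound holds on all of $2Q$.

Consequently $f(x-y)\,\mathbf 1\{\sup_{2Q}|f|\le H\}$ is an $(\epsilon,3\delta)$-scheme on $Q$ with $2M$ features, and it never exceeds $H$ in absolute value. Part (b) with $\rho=0$ completes the proof. $\blacksquare$

## Appendix B Proof of Theorem 12

Theorem 1 gives $\mathcal E\subset\mathcal R$. By Theorem 8, the kernel $k_\star(\Delta_1)$ lies in $\mathcal R\setminus\mathcal E$, since the restriction of any $\hat\mu$ to the first axis is again the transform of a finite measure.

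**Unequal iterated limits.** Let the two limits be $\alpha$ and $\beta$, and choose $\eta>0$ with $g:=|\alpha-\beta|-2\epsilon-2\eta>0$. After passing to a subsequence, $k(x_i-y_j)$ is within $\eta$ of $\alpha$ for $i<j$, and within $\eta$ of $\beta$ for $i>j$. Suppose that $M=M_k(\epsilon,\delta)<\infty$ with $\delta<1/2$.

Take a scheme on a box containing the first $N$ points of both sequences. Let $R_{ij}$ indicate that its estimate at $(x_i,y_j)$ is $\epsilon$-accurate. A subsequential limit as $N\to\infty$ gives an infinite random array with $\Pr(R_{ij}=1)\ge1-\delta$.

Next, colour each increasing tuple of indices by the law of its subarray, rounded to a finite precision. Ramsey's theorem and a diagonal argument give a subsequence along which these laws converge, for every tuple length, as the first index tends to infinity. The limits define an array $X_{ij}=(R_{ij},R_{ji})$, $i<j$, to which Theorem 3 applies. A finite pattern with positive probability in this array also has positive probability for one of the original schemes, on some increasing tuple of indices.

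In the representation of Theorem 3, let $W_<(\xi_0,\xi_i,\xi_j)$ and $W_>(\xi_0,\xi_i,\xi_j)$ be the conditional probabilities that $R_{ij}=1$, for $i<j$ and $i>j$ respectively. Their minimum $W$ satisfies
$$\mathbb EW\ge\mathbb EW_<+\mathbb EW_>-1\ge1-2\delta .$$
By conditional independence and repeated use of Jensen's inequality, for every $n$,
$$\Pr\big(R_{2i-1,2j}=1\text{ for all }i,j\le n\big)\ \ge\ \mathbb E\prod_{i,j\le n}W(\xi_0,\xi_{2i-1},\xi_{2j})\ \ge\ (1-2\delta)^{n^2}>0 .$$

Some realization of a scheme therefore gives an $n\times n$ matrix of rank at most $M$, with entries bounded by $2$, that is within $\epsilon+\eta$ of $\alpha$ for $i\le j$ and of $\beta$ for $i>j$. Rows $i<i'$ differ by at least $g$ in column $i$. A volume comparison in the row space, equipped with the maximum norm, gives $n\le(1+4/g)^M$. This fails for large $n$. Hence $M_k(\epsilon,\delta)=\infty$, and $\mathcal R\subset\mathcal W$.

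**A kernel in $\mathcal W\setminus\mathcal R$.** It suffices to work on $\mathbb R$. We keep the support in (1) and change the orientation of the edges, using a counting argument of the kind in [22].

The cube $V_d$ has $m=d2^{d-1}$ edges. Assign vectors in $\mathbb R^{M}$, with $M=\lfloor\sqrt d\rfloor$, to its vertices. For large $d$, Theorem 4 shows that the inner products along the edges have at most $(8ed)^{M2^d}$ sign patterns. Now give each edge, directed from its even to its odd endpoint, an independent random sign. By Hoeffding's inequality, a fixed pattern agrees with these signs on at least $(\frac12+d^{-1/8})m$ edges with probability at most $\exp(-d^{3/4}2^d)$. For all large $d$, a union bound gives signs for which no pattern has such agreement.

Extend these signs skew-symmetrically, choose arbitrary signs on the remaining cubes, and use them in place of $T$ in (1). Call the result $k_\circ$. A scheme with $\epsilon<1$ and $\delta<1/2$ has a realization with the correct sign at $(a_u,a_v)$ on at least $(1-\delta)m$ of the directed edges. If its number of features is fixed, this is impossible for large $d$. So $k_\circ\notin\mathcal R$.

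Finally, suppose that both iterated limits of $k_\circ(x_i-y_j)$ exist. If either sequence has a convergent subsequence, uniform continuity makes the limits equal. Otherwise $|x_i|\to\infty$ and $|y_j|\to\infty$. For each $d$, all but finitely many points in the support of $\kappa$ are multiples of $a_{2^d}$, so the gaps in this support tend to infinity. If $\lim_jk_\circ(x_i-y_j)$ is nonzero for two indices $i,i'$, then $x_i-y_j$ and $x_{i'}-y_j$ lie in the same bump for large $j$, and hence $|x_i-x_{i'}|\le1$. Only finitely many of these inner limits are therefore nonzero. The same holds in the other order, so both iterated limits vanish. Thus $k_\circ\in\mathcal W$. $\blacksquare$
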